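# The average-case mistake bound of constraint demotion

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze online learning in Optimality Theory when the ranking of $k$ constraints is uniformly random and the tableaux are chosen and ordered arbitrarily, but independently of the ranking. On $T$ binary tableaux, the expected number of errors of Error-Driven Constraint Demotion, maximized over sequences, is $\min\{T,\,kT^{1/3},\,k^2\}$ up to logarithmic factors. The upper bound extends to infinite candidate sets, provided that few constraints eliminate candidates in any one evaluation. Recursive Constraint Demotion, which remembers all its data, does worse: its bound is $\Theta(\min\{T,k^2\})$. We then give two further learners. The first slowly promotes active constraints. On binary tableaux with an average of $s$ active constraints, its cumulative error rate is at most $\varepsilon$ after $\tilde O(ks/\varepsilon^2)$ tableaux, in any fixed order. The second applies when the number of active constraints in each binary tableau is bounded by a constant. It runs in polynomial time and, with high probability, makes $O(k^{2-\gamma})$ mistakes for a constant $\gamma>0$, however long the sequence is.

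*Key words:* learnability, Optimality Theory, mistake bounds, average-case analysis, constraint demotion

## 1. Introduction

In Optimality Theory (OT; Prince and Smolensky, 1993/2004), a grammar is a ranking of $k$ constraints. Riggle (2009) proved that rankings have VC dimension $k-1$, and Bane, Riggle and Sonderegger (2010) proved the same for the weightings of Harmonic Grammar. A number of examples linear in $k$ therefore suffices in either model, provided that the examples are drawn independently from one distribution (Blumer et al., 1989). Bane et al. single out two matters that this leaves unsettled: behavior in the average case, and the number of mistakes made online. This paper takes up the two together for OT.

Online learning drops the assumption of a fixed distribution, as is appropriate when a learner's vocabulary changes during acquisition. The constraint demotion algorithms of Tesar and Smolensky (2000) make at most $k(k-1)/2$ mistakes. Riggle's (2008) r-volume learner makes $O(k\log k)$, but it counts the rankings consistent with the data, and no efficient way to do that is known. The same gap is familiar for decision lists (Helmbold et al., 1990; Blum, 1998; Klivans and Servedio, 2006), where the quadratic bound remains in use (Balcan et al., 2025). It has been closed when every datum compares just two constraints (Goldman et al., 1993; see also Alon et al., 2026). We know of no published efficient learner with an exponent below two for general tableaux in arbitrary order, even on average over rankings.

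The usual sequences that force quadratically many errors are built with knowledge of the target ranking. We ask what happens when the sequence is arbitrary but the ranking is typical. This is the Bayesian setting of Haussler et al. (1994), with the uniform prior that underlies r-volume. There are three results, where $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

1. On $T$ binary tableaux, Error-Driven Constraint Demotion has average-case bound $\tilde\Theta(\min\{T,kT^{1/3},k^2\})$. Thus about $k^3$ tableaux are needed to draw out its quadratic worst case. For Recursive Constraint Demotion, $k^2$ suffice (Theorem 4.1).
2. Adding a small promotion gives $\tilde O(\sqrt{ksT})$ errors on binary tableaux with an average of $s$ active constraints. For small $s$, the amount of data needed is again nearly linear in $k$, with no assumption of a fixed distribution (Theorem 5.1).
3. For binary tableaux with at most a constant number of active constraints, an efficient learner has an exponent below two regardless of $T$ (Theorem 5.2).

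These results do not reach $k\log k$, and they do not improve the bound for worst-case rankings.

The main observation is that a deep hierarchy requires a chain of demotions that is ordered both in time and in rank. Under a random ranking such chains are short. We count them by adapting the first-moment argument for increasing subsequences of random permutations (Hammersley, 1972). Theorem 5.2 also uses the sunflower argument of Erdős and Rado (1960).

Section 2 describes the classical learners, and Section 3 introduces random rankings. Section 4 determines the bounds for constraint demotion. Section 5 presents the two new learners, and Section 6 discusses what remains open.

## 2. Background

A *tableau* is a nonempty, possibly infinite, set of candidates, which we identify with their violation vectors in $\mathbb Z_+^k$. A ranking gives the constraints ranks $1,\dots,k$, with rank 1 the highest. In order of rank, each constraint keeps only those surviving candidates that violate it least. The last survivor is the *winner*, and the other candidates are *losers*.

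For tableau number $t$, let $S_t(r)$ be the set of constraints that take more than one value on the candidates surviving the top $r-1$ constraints. This set is determined by those $r-1$ constraints and contains none of them. Also $S_t(1)\supseteq S_t(2)\supseteq\cdots$.

The members of $S_t(1)$ are *active*, and their number is the *width* of the tableau. Its *depth* is the largest number of constraints that eliminate a candidate under any one ranking. A *binary* tableau has two candidates and so has depth 1.

Given a loser, let $W$ be the set of constraints that prefer the winner to it, and $L$ the set with the opposite preference. The highest-ranked member of $W\cup L$ is the *decisive* constraint, and it lies in $W$. If its rank is $r$, then both candidates survive the top $r-1$ constraints, so

$$W\cup L\subseteq S_t(r). \tag{1}$$

| input | $c_1$ | $c_2$ | $c_3$ | $c_4$ |
|---|---|---|---|---|
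| candidate $a$ | 0 | 1 | 0 | 1 |
| candidate $b$ | 0 | 0 | 2 | 1 |
| candidate $c$ | 1 | 0 | 0 | 1 |

*Figure 1: A tableau of width 3 and depth 2.*

Under $c_1\gg c_4\gg c_3\gg c_2$, the winner in Fig. 1 is $a$, and $S(2)=S(3)=\{c_2,c_3\}$. For the loser $b$ we have $W=\{c_3\}$ and $L=\{c_2\}$.

A *hierarchy* $d$ assigns each constraint a level $d(c)\ge0$, with smaller levels dominating. For a set $X$, write $d(X)=\min_{c\in X}d(c)$, with $d(\emptyset)=\infty$. The hierarchy makes an *error* on a tableau if some loser satisfies

$$d(L)\le d(W). \tag{2}$$

If there is no error, then every ranking that refines $d$ selects the winner. A bound on errors therefore bounds mistaken predictions. Conversely, on a binary tableau an error is a mistaken prediction with probability at least $1/2$ if ties are broken by a fair coin.

*Error-Driven Constraint Demotion* (EDCD) starts with all levels at 0. On an error it takes any loser satisfying (2), and moves every $c\in L$ with $d(c)\le d(W)$ to level $d(W)+1$. *Recursive Constraint Demotion* (RCD) uses the pointwise least integer hierarchy that makes no error on the data seen so far. Both are due to Tesar and Smolensky (2000), as is the following fact.

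**Lemma 2.1.** *If an integer hierarchy $\ell$ makes no error on the data, then the hierarchies of EDCD and RCD satisfy $d\le\ell$ throughout.*

*Proof.* For RCD this is the definition. For EDCD, by induction, a demoted constraint $c$ receives level $d(W)+1\le\ell(W)+1\le\ell(c)$. □

Every error increases the sum of the levels. Taking $\ell$ to be rank minus one gives the bound $k(k-1)/2$.

## 3. Random rankings

Fix a sequence of $T$ tableaux, and then draw the ranking uniformly at random. In each round the learner sees a tableau, predicts, and is told the winner. Nothing is assumed about the sequence except that it is chosen without knowledge of the ranking. This is one way to idealize Richness of the Base, according to which languages share their inputs and differ in their rankings.

Suppose that all the tableaux have depth at most $h$. Fix a failure probability $\delta\in(0,1)$, and put

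$$\lambda=\lceil\ln(4kT/\delta)\rceil,\qquad \Lambda=4(h+\lambda). \tag{3}$$

A tableau that many constraints could still affect is unlikely to stay undecided far down the ranking.

**Lemma 3.1.** *With probability at least $1-\delta/4$,*

$$|S_t(r)|\le \Lambda k/r\quad\text{for all } t \text{ and } r. \tag{4}$$

*Proof.* Fix $t$ and $r$. We may assume $r>\Lambda$, since otherwise (4) is trivial. Reveal the ranking from the top. For $i<r$, let $X_i=1$ if the constraint of rank $i$ lies in $S_t(i)$ or if $|S_t(i)|\le\Lambda k/r$. Otherwise let $X_i=0$.

Given the higher ranks, $X_i=1$ with probability at least $\Lambda/r$. Hence

$$\mathbb E\,2^{-\sum_i X_i}\le\Big(1-\frac{\Lambda}{2r}\Big)^{r-1}\le e^{-\Lambda/4}.$$

If (4) fails at $(t,r)$, then $|S_t(i)|>\Lambda k/r$ for all $i<r$. Each $X_i=1$ then marks an elimination, so $\sum_iX_i\le h$. By Markov's inequality this has probability at most $2^he^{-\Lambda/4}\le e^{-\lambda}$. Summing over $t$ and $r$ gives $kTe^{-\lambda}\le\delta/4$. □

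We will sometimes generate the ranking by drawing independent values $\theta_c$ uniformly from $[0,1]$, with smaller values ranked higher.

## 4. The mistake bound of constraint demotion

**Theorem 4.1.** *Let $k\ge2$ and $T\ge1$, and let the ranking be uniformly random.*

*(a) There is a sequence of at most $T$ binary tableaux of width at most 3 on which EDCD makes $\Omega(\min\{T,kT^{1/3},k^2\})$ errors in expectation. There is another on which RCD makes $\Omega(\min\{T,k^2\})$.*

*(b) On every fixed sequence of $T$ tableaux of depth at most $h$, with probability at least $1-\delta$, the number of errors of EDCD is*

$$O\big(k\,T^{1/3}\,\lambda^{2/3}(h+\lambda)^{2/3}\big).$$

For binary tableaux, take $h=1$ and $\delta=1/(2T)$. The expected number of errors of EDCD is then $O(kT^{1/3}\log^{4/3}(kT))$. Together with the trivial bounds $T$ and $k^2$, this matches (a) up to the logarithmic factor. For RCD the trivial bounds already match (a).

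*Proof of lower bound.* Write $(A\mid B)$ for a binary tableau in which the constraints in $A$ prefer the first candidate, those in $B$ prefer the second, and the rest are indifferent.

Let $m\le n$ with $m+n\le k$, and put $J=\lfloor m/20\rfloor$. Set aside a *pool* of $m$ constraints, one of them called $c$, and $n$ further constraints $x_1,\dots,x_n$. The sequence has two parts.

- First, present $(\{a\}\mid\{b\})$ for every unordered pair in the pool. For RCD make one pass through these pairs. For EDCD make $m$ passes.
- Then run phases $j=1,\dots,J$. In phase $j$, present $(\{c,x_j\}\mid\{x_i\})$ for $i=n,n-1,\dots,j+1$.

After the first part, $d(c)$ is at least the number of pool constraints that outrank $c$. This is clear for RCD. For EDCD, induction shows that after pass $p$, every pool constraint with at least $p$ others above it has level at least $p$.

Let $E$ be the event that $\theta_c\in[1/3,2/3]$ and at least $3J+1$ pool constraints outrank $c$. For all sufficiently large $m$ we have $\Pr[E]\ge1/6$. On $E$, we have $d(c)\ge3J+1$ throughout the second part.

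Call $x_i$ *high* if it outranks $c$, and *low* otherwise. Define a hierarchy $\ell$ as follows.

- A high $x_i$ gets twice the number of constraints among $x_1,\dots,x_J$ that outrank it, plus one if $i\le J$. This is at most $2J$.
- A low $x_i$ gets $2J+\min\{i,J+1\}$.
- The pool gets levels greater than $3J+1$, in its true order.

This hierarchy makes no error. In the second part, if $x_i$ is low then the first candidate wins and $\ell(x_j)<\ell(x_i)$. If $x_i$ is high, the decisive constraint is the higher-ranked of $x_i$ and $x_j$, and its level is strictly the smallest of the three. By Lemma 2.1, $d(x_i)\le3J+1$ at all times. So on $E$ we have $d(x_i)\le d(c)$ throughout the second part.

Now suppose that $x_j$ and $x_i$ are both low. We claim that $d(x_i)\le d(x_j)$ when their tableau arrives.

For RCD, $x_i$ has so far occurred only on the losing side against the sets $\{c,x_{j'}\}$ with $j'<j$. The constraint $x_j$ has lost to the same sets, so the claim follows from minimality.

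For EDCD, we show that at the start of phase $j$, the levels of the low $x_i$ with $i\ge j$ are nonincreasing in $i$. Initially they are all 0. During the phase, a low $x_i$ with $i>j$ moves to

$$\max\{d(x_i),\,d(\{c,x_j\})+1\}.$$

The second term never decreases over time, and smaller indices are presented later. So the property is preserved, and it implies the claim.

On $E$, therefore, every tableau with $x_j$ and $x_i$ both low is an error. Given $E$, each of the at least $J(n-J)$ tableaux in the second part has this property with probability at least $1/9$. The expected number of errors is $\Omega(mn)$.

For EDCD, take $m=\lfloor\min\{k/2,T^{1/3}\}\rfloor$ and $n=\lfloor\min\{k/2,T^{2/3}\}\rfloor$. The length of the sequence is at most $m^3/2+mn/20\le T$. For RCD, take $m=n=\lfloor\min\{k/2,T^{1/2}\}\rfloor$, which gives length at most $m^2\le T$. If $m$ is below the constant required above, then $k$ or $T$ is bounded, and a single tableau $(\{a\}\mid\{b\})$ proves the claim. □

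The constraint $c$ really decides these errors, but it has sunk so far that the learner credits $x_j$ instead. RCD sinks $c$ after one pass through the pool, whereas EDCD needs many passes. The upper bound shows that no fixed sequence can deepen the hierarchy of EDCD much faster.

*Proof of upper bound.* Let $D$ be the largest final level. There are at most $kD$ errors, so it suffices to bound $D$.

Suppose a constraint has level at least $j\ge1$, and consider the last round in which it moved. It belonged to $L$ in that round, and the decisive constraint of the round already had level at least $j-1$. Repeating this argument produces constraints $c_0,\dots,c_D$ and rounds $t_1<\dots<t_D$ such that, in round $t_i$, the constraint $c_{i-1}$ is decisive and $c_i\in L$. In particular, the ranks of $c_0,\dots,c_D$ strictly increase.

Put

$$q=\big\lceil60\,(T\Lambda^2/\lambda)^{1/3}\big\rceil+4\lambda,\qquad T'=2T/q,\qquad x=4\lambda/q\le1,$$

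and suppose that $D\ge2\lambda q$. Cut the first $2\lambda q$ constraints of the chain into $q$ consecutive blocks. Divide each block into $\lambda$ consecutive pairs, and associate each pair $(c_{i-1},c_i)$ with its round $t_i$.

Measure rank on the scale $u(r)=\ln\frac{r}{k+1-r}$, whose range has length $2\ln k\le2\lambda$. The blocks occupy disjoint intervals of time and disjoint intervals of $u$. Fewer than half of them span more than $T'$ rounds, and fewer than half span more than $x$ in $u$. Some block therefore does neither.

Let $r$ and $r'$ be the first and last ranks in this block, and put $n=k+1-r$. Both $r'/r$ and $n/(k+1-r')$ are at most $e^x$, so

$$r'-r\le2x\min\{r,n\}\le 4xrn/k.$$

Let $w=\lfloor4xrn/k\rfloor$, which must be at least 1. By (1), the pair associated with round $t$ lies in $S_t(r)$. If (4) holds, we have thus found the following configuration:

> There are $\lambda$ increasing rounds within an interval of at most $T'$ rounds. Each such round $t$ has $|S_t(r)|\le\Lambda k/r$ and supplies an ordered pair from $S_t(r)$. The resulting $2\lambda$ constraints have strictly increasing ranks in $[r,r+w]$.

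We show that this is unlikely. Fix $r$ and the first round of the interval, and condition on the top $r-1$ ranks. The sets $S_t(r)$ are now fixed, and the other $n$ constraints are in uniformly random order. The rounds and pairs can be chosen in at most

$$\Big(\frac{eT'}{\lambda}\Big)^{\lambda}\Big(\frac{\Lambda k}{r}\Big)^{2\lambda} \tag{5}$$

ways.

Recall that $n(n-1)\cdots(n-j+1)\ge(n/e)^j$ for $j\le n$. So any one choice of $2\lambda$ distinct constraints has the required ranks with probability at most

$$\binom{w+1}{2\lambda}\Big(\frac en\Big)^{2\lambda}\le\Big(\frac{e^2w}{\lambda n}\Big)^{2\lambda}\le\Big(\frac{4e^2xr}{\lambda k}\Big)^{2\lambda}. \tag{6}$$

The product of (5) and (6) is

$$\Big(\frac{16e^5\,T'x^2\Lambda^2}{\lambda^3}\Big)^{\lambda}=\Big(\frac{512e^5\,T\Lambda^2}{\lambda q^3}\Big)^{\lambda}\le e^{-\lambda}.$$

There are $kT$ choices of $r$ and the first round, so the configuration occurs with probability at most $\delta/4$. With Lemma 3.1, we obtain, with probability at least $1-\delta$,

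$$D<2\lambda q=O\big(T^{1/3}\lambda^{2/3}\Lambda^{2/3}+\lambda^2\big).$$

If $T\ge\lambda^2$, the first term dominates. If $T<\lambda^2$, then $D\le T\le T^{1/3}\lambda^{4/3}$. □

The proof does not depend on which losers are chosen or on which errors trigger updates. It therefore also bounds the mistakes of a learner that predicts with a refinement of its hierarchy and updates only when that prediction is wrong.

Note also that the width of the tableaux cancels between (5) and (6). A wide tableau offers more pairs, but it is decided nearer the top of the ranking.

## 5. Two faster learners

Theorem 4.1 shows that EDCD can keep a constant error rate for about $k^{3/2}$ rounds, even on tableaux of width 3. This can be prevented by letting old demotions fade.

Fix $\eta\in(0,1]$. The *leaky learner* starts with all levels at 0 and does the following in each round.

1. On an error, it takes a loser satisfying (2) and adds 1 to the level of one constraint of least level in $L$.
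2. Whether or not there was an error, it replaces the level $d(c)$ of every other active constraint by $\max\{0,d(c)-\eta\}$.

Combining promotion with demotion goes back to the Gradual Learning Algorithm (Boersma, 1997; Magri, 2012). Here, however, promotion also takes place on correct rounds. Its schedule is then essentially set by the tableaux and not by the ranking, which is what the proof needs.

**Theorem 5.1.** *Fix a sequence of $T$ tableaux of depth at most $h$ whose widths sum to at most $N$. With probability at least $1-\delta$ over a uniformly random ranking, the leaky learner makes at most*

$$\eta N+\frac{324\,k\lambda(h+\lambda)}{\eta} \tag{7}$$

*errors. For $\eta=\min\{1,\sqrt{k\lambda(h+\lambda)/N}\}$, the number of errors is $O\big(\sqrt{kN\lambda(h+\lambda)}\big)$.*

*Proof.* Each error adds 1 to the sum of the levels, and promotions remove at most $\eta N$ in all. For (7), it suffices to show that the largest level $D$ ever reached is less than $m_0=81\Lambda\lambda/\eta$. We may assume $D>0$.

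Consider the demotion that produces level $D$. By (2), $D$ is at most one more than the level that the decisive constraint had at the start of that round. If that level is 0, stop. Otherwise go back to the last demotion of the decisive constraint. Since that demotion its level has stayed positive, and so has fallen by exactly $\eta$ in each round in which it was active. Now repeat the argument.

This yields constraints $c_0,\dots,c_m$ with ranks $r_0<\dots<r_m$, and rounds $t_1<\dots<t_m$. In round $t_i$, the constraint $c_{i-1}$ is decisive and $c_i$ is demoted. For $1\le i<m$, let $a_i$ count the rounds strictly between $t_i$ and $t_{i+1}$ in which $c_i$ is active. Then

$$0<D\le m-\eta\sum_i a_i. \tag{8}$$

Hence $m\ge D$ and $\sum_ia_i\le m/\eta$. For a given $m$, the number of possible sequences $(a_i)$ is at most

$$\binom{m+\lfloor m/\eta\rfloor}{m}\le(2e/\eta)^m.$$

Fix $m$, $t_1$, the $a_i$ and the $r_i$, and reveal the ranking from the top. Round $t_{i+1}$ must be the $(a_i+1)$-st round after $t_i$ in which the constraint of rank $r_i$ is active. So both $t_i$ and $S_{t_i}(r_{i-1})$ are known before rank $r_i$ is revealed.

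By (1), the constraint of rank $r_i$ must lie in this set. If (4) holds, the set has at most $\Lambda k/r_{i-1}$ members. The probability that both conditions hold at all $m$ steps is at most

$$\prod_{i=1}^m\frac{\Lambda k}{r_{i-1}(k+1-r_i)}=\frac{r_m}{r_0}\prod_{i=1}^m\frac{\Lambda k}{r_i(k+1-r_i)}.$$

We have $r_m/r_0\le k$, and

$$\sum_{r=1}^k\frac{k}{r(k+1-r)}\le2(1+\ln k)\le2\lambda.$$

The sum of these probabilities over $r_0<\dots<r_m$ is therefore at most $k^2(2\Lambda\lambda)^m/m!$. Summing also over $t_1$ and the $a_i$ gives at most

$$Tk^2\Big(\frac{4e^2\Lambda\lambda}{\eta m}\Big)^m,$$

which is at most $Tk^2e^{-m}$ when $m\ge m_0$. Since $m_0\ge3\lambda$, the sum over all such $m$ is at most $2Tk^2e^{-3\lambda}\le\delta/4$. With Lemma 3.1, this proves (7).

The last statement follows by substitution if the chosen $\eta$ is less than 1. Otherwise it follows because there are at most $N$ errors. □

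For binary tableaux of average width $s$, take $\eta=\varepsilon/(2s)$, where $0<\varepsilon\le1$. Then (7) is at most $\varepsilon T$ as soon as

$$T\ge1296\,ks\lambda(1+\lambda)/\varepsilon^2.$$

The bounds so far grow with $T$. When the width is bounded, that dependence can be removed.

**Theorem 5.2.** *Fix $s\ge2$, and let $\gamma=1/((s-2)^2+2)$. There is a deterministic learner, using time polynomial in $k$ per round, with the following property. On every fixed finite or infinite sequence of binary tableaux of width at most $s$, it makes $O(k^{2-\gamma}\log^{s/2}k)$ mistakes with probability $1-O(1/k)$ over a uniformly random ranking. The constants and the degree of the polynomial depend on $s$.*

The idea is that a long sequence must repeat the same small conflicts in many unrelated contexts. The contexts then average out, and the outcome of each conflict can be read from a frequency.

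*Proof.* We identify tableaux that have the same description $(A\mid B)$. We assume that $A$ and $B$ are nonempty, since otherwise the winner is known. Put

$$\beta=k^{-\gamma/2},\qquad P=\big\lceil s^2(s+1)\,\beta^{-2(s-2)}\ln k\big\rceil.$$

Call a constraint $c$ *deep* if $\theta_c>1-\beta$. Since $\beta k\ge k^{3/4}$, a Chernoff bound shows that there are at most $2\beta k$ deep constraints with probability $1-O(1/k)$.

*Lists.* The *shape* of $(A\mid B)$ is $(|A|,|B|)$. A *kernel* of it is a pair $(A_0\mid B_0)\ne(A\mid B)$ with $\emptyset\ne A_0\subseteq A$ and $\emptyset\ne B_0\subseteq B$. The active constraints outside the kernel form the *petal*.

The learner keeps a list for each kernel and shape. It adds a new tableau with that kernel and shape if the list has fewer than $P$ entries and the new petal is disjoint from all their petals. A list with $P$ entries is *full*. Which tableaux enter which lists does not depend on the ranking.

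A new tableau $(A\mid B)$ is *routine* if every $(a,b)\in A\times B$ lies in one of its kernels whose list, for this shape, is already full.

*Few tableaux are not routine.* Fix a shape and a pair $(a,b)$. Let $F$ be the set of distinct tableaux of this shape for which $(a,b)$ violates the condition above. Let $K$ be a pair of sets containing $a$ and $b$ on their respective sides and lacking $p$ constraints from the shape. We claim that at most $(2sP)^p$ members of $F$ extend $K$.

This is clear for $p=0$. For $p\ge1$, consider the last member of $F$ that extends $K$. The list of $K$ was not full when it arrived. So each member of $F$ that extends $K$ was either added to the list or had a petal meeting a listed petal.

The listed petals contain at most $sP$ constraints, and each can occur on either side. Every such member therefore extends one of at most $2sP$ enlargements of $K$ by one constraint. The claim follows by induction.

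Taking $K=(\{a\}\mid\{b\})$, and summing over pairs and shapes, shows that $O(k^2P^{s-2})$ distinct tableaux are not routine.

*Full lists reveal outcomes.* Consider a full list. Let $p\le s-2$ be the size of its petals, and let $\rho$ be the fraction of each petal that lies on the first side. Let $f$ be the fraction of its tableaux won by the first candidate. The learner declares the first side of the kernel victorious if $f>\rho$ or $f=1$. Otherwise it declares the second side victorious.

Condition on the values $\theta_c$ in the kernel, and let $\mu$ be their minimum. Because the petals are disjoint, the $P$ outcomes are independent. In each tableau the kernel decides with probability $z=(1-\mu)^p$. Otherwise the petal decides, and it favors the first candidate with probability $\rho$.

If the highest-ranked constraint of the kernel is on the first side, then $\mathbb Ef=\rho+z(1-\rho)$. So either $\rho=1$ and $f=1$ with certainty, or $\mathbb Ef\ge\rho+z/s$. If it is on the second side, then $\mathbb Ef=\rho-z\rho$. So either $\rho=0$ and $f=0$ with certainty, or $\mathbb Ef\le\rho-z/s$.

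If that constraint is not deep, then $z\ge\beta^{s-2}$. By Hoeffding's inequality, the declaration is then wrong with probability at most

$$\exp(-2Pz^2/s^2)\le k^{-2(s+1)}.$$

There are $O(k^s)$ lists. Hence, with probability $1-O(1/k)$, every declaration about a kernel that contains a constraint that is not deep is correct. Assume this from now on.

*The learner.* It maintains a set $Q$, initially empty, and uses the first applicable rule.

1. Answer a repeated tableau from memory.
2. Give a tableau that is not routine to the leaky learner.
3. If $A\cup B\subseteq Q$, give the tableau to a separate copy of EDCD.
4. For every kernel of the tableau whose list is full, strike out the constraints on the side declared to lose. Predict a side on which some constraint remains, choosing the first side if both or neither qualify. After a mistake, add $A\cup B$ to $Q$.

In rule 4, suppose that the decisive constraint $c$ is not deep. Every kernel containing $c$ that has a full list is then declared in its favor, so $c$ is never struck out. Every constraint on the other side shares such a kernel with $c$ and is struck out. The prediction is correct.

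A mistake under rule 4 therefore involves only deep constraints, and it enlarges $Q$. There are at most $2\beta k$ such mistakes. Rule 3 sees only deep constraints, so by Lemma 2.1 it makes at most $(2\beta k)^2=4k^{2-\gamma}$ mistakes.

Rule 2 receives a subsequence that does not depend on the ranking and has total width $N=O(k^2P^{s-2})$. Apply Theorem 5.1 with $h=1$ and $\delta=1/k$, tuning $\eta$ to this bound on $N$. The number of mistakes is

$$O\big(\sqrt{kN}\log k\big)=O\big(k^{3/2}\beta^{-(s-2)^2}\log^{s/2}k\big)=O\big(k^{2-\gamma}\log^{s/2}k\big).$$

Finally, there are only $O(k^s)$ distinct tableaux and lists, so each round takes polynomial time. □

## 6. Discussion

The VC dimension gives a linear guarantee for every ranking when the data are random. Theorem 5.1 exchanges these roles. For narrow tableaux, it gives a nearly linear guarantee for every fixed sequence of data when the ranking is random. The learner that achieves it stores one number per constraint. In this setting, OT can be learned from an amount of data nearly linear in $k$ without a stable distribution of words.

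The average case also separates learners that have the same worst-case bound. On $k^2$ binary tableaux, RCD can err a constant fraction of the time, while EDCD errs only $\tilde O(k^{5/3})$ times. RCD always fits the past data perfectly, but it does so by propagating every demotion at once, and this builds the deep hierarchies that cause later errors.

The results have three limits. First, the tableaux must be independent of the ranking, which excludes lexicons that have themselves been shaped by the grammar. Second, for unrestricted widths and about $k^3$ or more tableaux, we obtain nothing better than the quadratic bound. Third, the saving in Theorem 5.2 shrinks as the width grows, and for width 2 it is weaker than the known results cited in Section 1.

Whether an efficient learner can attain $\tilde O(k)$ mistakes for a random ranking on every fixed sequence remains open. Theorem 4.1 shows that neither classical form of constraint demotion does so.
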